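\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage{a4wide,microtype}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{lemm}[theo]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PP}{\mathscr P}
\newcommand{\one}{\mathbf 1}
\newcommand{\lef}{\mathrm{le}}
\newcommand{\ri}{\mathrm{ri}}
\newcommand{\thin}{\mathrm{thin}}
\newcommand{\cut}{\mathrm{cut}}
\newenvironment{pf}[1][Proof]{\par\medskip\noindent\textbf{#1:} }{\hfill$\Box$\par\medskip}

\title{Two thresholds for the detection of a rate change\\
in spike trains with bounded $m$-dependent life times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Multiple Filter Test (MFT) of Messer, Costa, Roeper and Schneider compares spike counts in order to detect rate changes when the inter spike intervals (ISIs) are $m$-dependent. We ask how far this comparison can be improved. We consider bounded ISIs, $n$ of them on either side of a known time, at which the rate may decrease. The baseline before that time is $k$-dependent with positive long-run variance, $1\le k\le m$, and the process afterwards is an arbitrary stationary $m$-dependent one. A test may be designed for the baseline, but it must keep its level for every stationary $m$-dependent process.

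The answer changes exactly at $m=2k$ and at $m=3k$. For $m\ge 3k$, no test has a higher worst-case local power than the spike count statistic, whatever the baseline. For $2k\le m<3k$, the smallest detectable change still has order $n^{-1/2}$, but there is a baseline at which the spike count is not optimal. For $m<2k$, every order $n^{-\gamma}$ with $1/2\le\gamma\le1$ occurs, already for baselines without any serial correlation, and no order below $1/n$ is possible. The lower bounds require neither densities nor a representation of the ISIs by independent innovations.
\end{abstract}

\section{Introduction}
Successive inter spike intervals (ISIs), or life times, of a neuron are often dependent. This affects how well a change of the firing rate can be read from a spike train. For example, negative serial correlations lower the variance of spike counts and so make weak signals easier to detect \citep{Ratnam2000,Chacron2001}. The usual measure of this effect is the long-run variance of the life times $\xi_i$,
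\[
\rho^2=\mathrm{Var}(\xi_1)+2\sum_{\ell\ge1}\mathrm{Cov}(\xi_1,\xi_{1+\ell}).
\]
\citet{Messer2017} used it to carry the multiple filter test (MFT) of \citet{Messer2014} over to $m$-dependent life times. Their statistic is the difference of the spike counts in two adjacent windows, scaled with local estimates of $\rho^2$. With $n$ spikes per window, it responds to changes of the mean life time of order $\rho/\sqrt n$. The present article asks whether this is a limit of the method or a limit of the model.

Several results suggest the latter. For a bump in stationary Gaussian noise with known covariances, \citet{Enikeeva2020} showed that the long-run variance determines the minimax detection boundary. \citet{Kirch2023} extended moving sum procedures for point processes to sublinear windows, and obtained the separation rate that is optimal in the classical mean change model. Long-run variances are also the efficiency bounds for Markov chains with unknown transition law \citep{Penev1991,Greenwood1995}, and they determine the bounds for time series models given by moment restrictions \citep{GMM2026}.

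These results do not settle the question for $m$-dependent life times. A Gaussian lower bound concerns only Gaussian baselines. For other baselines, the standard way to change a mean inconspicuously is exponential tilting, and tilting in general destroys $m$-dependence. Moreover, $m$-dependence is a strong constraint. For instance, a stationary $1$-dependent binary sequence without two adjacent ones has density at most $1/4$ \citep{Shearer1985,Gandolfi1989}, and there are $m$-dependent sequences that are not finite range functions of independent variables \citep[see][]{Holroyd2016}.

We show that the answer depends on how the order $m$ allowed by the model compares with the order $k\ge1$ of the baseline. For bounded life times, a decrease of the rate at a known time, and $k$-dependent baselines with $\rho^2>0$, we obtain the following.
\begin{center}
\begin{tabular}{lll}
\hline
order of the model & smallest detectable change & spike count optimal\\
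\hline
$k\le m<2k$ & every $n^{-\gamma}$, $\frac12\le\gamma\le1$, occurs & not at every baseline\\
$2k\le m<3k$ & always of order $n^{-1/2}$ & not at every baseline\\
$3k\le m$ & always of order $n^{-1/2}$ & at every baseline\\
\hline
\end{tabular}
\end{center}
For the lower bounds we replace tilting by size-biasing the life times at a few randomly marked positions. Marks that lie close together must be thinned out, which raises the order of dependence to $3k$, or decoupled, which raises it only to $2k$ but may leave a visible trace. In the examples, a small change of rate within the model forces patterns of ISIs that the baseline never produces, or other detectable deviations. The examples that show the sharpness of both thresholds have no serial correlation. For such processes the extended MFT is asymptotically the same as the one for independent life times, yet the dependence can be used to gain power.

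Section \ref{sect:limits} describes the testing problem, states the results and proves the lower bounds. Section \ref{sect:examples} contains the examples, beginning with a two-valued version of the bursty process of \citet{Messer2017}. Limitations are discussed in section \ref{sect:discussion}, and auxiliary statements are proved in the Appendix.

\section{Limits of the Multiple Filter Test under $m$-Dependence}\label{sect:limits}
Let $\PP_m$ be the set of laws of stationary sequences $(\xi_i)_{i\in\mathbb Z}$ with values in $(0,1]$ that are $m$-dependent, which means that $(\xi_i)_{i\le0}$ and $(\xi_i)_{i>m}$ are independent. Some restriction on large life times is needed, since otherwise unobservably rare values could shift the mean by any amount \citep{Bahadur1956}. The value $1$ of the bound only fixes the unit of time.

For $Q\in\PP_m$ we write $Qf$ for the expectation of $f$, and $\mu(Q)$ and $\rho^2(Q)$ for the mean and the long-run variance of the life times. A \emph{baseline} is a law $P\in\PP_m$ with $\rho^2:=\rho^2(P)>0$. We put $\mu:=\mu(P)$, so that $0<\mu<1$. Positive constants $c,C$ may depend on $P$, $m$ and the level, and may change from line to line.

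We observe $n$ successive life times in a left window and $n$ in a right window. The two samples are independent, as in the change point model of \citet{Messer2017}. In the absence of a change, this is achieved by leaving out $m$ life times between the windows. We write $\E_{P,Q}$ if the left sample comes from $P$ and the right one from $Q$. The alternative is an increase of the mean life time, that is, a decrease of the rate.

\begin{defi}\label{def:beta}
Fix $\alpha\in(0,1/2)$. A possibly randomized test $\varphi$ is valid if $\E_{Q,Q}\,\varphi\le\alpha$ for all $Q\in\PP_m$. The best guaranteed power at the baseline $P$ is
\[
\beta_n(\delta):=\sup_{\varphi\text{ valid}}\ \inf\{\E_{P,Q}\,\varphi:\ Q\in\PP_m,\ \mu(Q)\ge\mu+\delta\}.
\]
We call $r_n$ the detection rate at $P$ in $\PP_m$ if
\[
\lim_{d\downarrow0}\limsup_{n\to\infty}\beta_n(dr_n)=\alpha\qquad\text{and}\qquad
\lim_{d\to\infty}\liminf_{n\to\infty}\beta_n(dr_n)=1 .
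\]
\end{defi}

Tests whose size over $\PP_m$ is at most $\alpha+o(1)$ become valid after multiplication by a factor $1-o(1)$. To bound $\liminf\beta_n$ from below, it therefore suffices to control size and power along arbitrary sequences $Q_n\in\PP_m$. In doing so we may pass to subsequences.

\subsection{The MFT at a single change point}
Let $\bar\xi_\lef,\bar\xi_\ri$ be the two sample means. Let $\hat\rho^2_\lef,\hat\rho^2_\ri$ be the local estimators of \citet{Messer2017}, that is, the empirical variance plus twice the empirical covariances up to lag $m$. Put
\[
G:=\frac{\sqrt n\,(\bar\xi_\ri-\bar\xi_\lef)}{\max(\hat\rho^2_\lef+\hat\rho^2_\ri,\ n^{-1/4})^{1/2}} .
\]
This is the filtered derivative of the MFT written in terms of life times. Indeed, let $\mu(Q_n)=\mu+d/\sqrt n$ and $\rho^2(Q_n)\to\rho^2$. By the usual inversion of partial sums \citep{Vervaat1972}, the spike counts in windows of duration $n\mu$ differ by $-(n/\mu)(\bar\xi_\ri-\bar\xi_\lef)+o_\Prob(\sqrt n)$, so their standardized difference is $-G+o_\Prob(1)$. The one-sided test based on either statistic has limiting power
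\[
\pi_\alpha(d):=\Phi\Big(\frac d{\sqrt2\,\rho}-z_\alpha\Big),
\]
where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. To cover alternatives with a different long-run variance as well, we use
\[
\psi_\alpha:=\one\big\{G>z_\alpha\ \text{ or }\ |\hat\rho^2_\ri-\hat\rho^2_\lef|>n^{-1/4}\big\}.
\]
The following proposition, proved in the Appendix, confines all detection rates to the range between $1/n$ and $n^{-1/2}$.

\begin{prop}\label{prop:general}
The size of $\psi_\alpha$ over $\PP_m$ is at most $\alpha+o(1)$. For every baseline and every $d>0$, its power is at least $\pi_\alpha(d)-o(1)$, uniformly over $Q\in\PP_m$ with $\mu(Q)\ge\mu+d/\sqrt n$. Hence
$\liminf\beta_n(d/\sqrt n)\ge\pi_\alpha(d)$. On the other hand, $\limsup\beta_n(d/n)\le\alpha+d/(1-\mu)$.
\end{prop}

We say that \emph{the spike count is optimal} at $P$ in $\PP_m$ if $\beta_n(d/\sqrt n)\to\pi_\alpha(d)$ for all $d>0$.

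\subsection{The two thresholds}
\begin{theo}\label{theo:lower}
Let $k\ge0$ and let $P\in\PP_k$ be any baseline.
\begin{enumerate}
\item[(a)] If $m\ge2k$, the detection rate at $P$ in $\PP_m$ is $n^{-1/2}$. More precisely, for all $d>0$,
\[
\limsup_{n\to\infty}\beta_n(d/\sqrt n)\le1-\exp(-k\mu^2d^2/\rho^4)\,\Phi(z_\alpha-d/\rho).
\]
\item[(b)] If $m\ge3k$, the spike count is optimal at $P$ in $\PP_m$.
\end{enumerate}
\end{theo}

Neither condition on $m$ can be weakened, for any $k$.

\begin{theo}\label{theo:sharp}
Let $1\le k\le m$.
\begin{enumerate}
\item[(a)] If $m<2k$, then for every $\gamma\in[1/2,1]$ there is a baseline in $\PP_k$ with uncorrelated life times at which the detection rate in $\PP_m$ is $n^{-\gamma}$.
\item[(b)] If $m<3k$, there is a baseline in $\PP_k$, with finitely many values and with any three life times independent, at which
\[
\liminf_{n\to\infty}\beta_n(d/\sqrt n)>\pi_\alpha(d)\qquad\text{for all }d>0 .
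\]
Moreover, there is $c_0>0$ such that the left hand side is at least $\pi_\alpha((1+c_0)d)$ for all sufficiently large $d$.
\end{enumerate}
\end{theo}

\subsection{Least favourable alternatives}
Let $P\in\PP_k$ and $g(x):=x/\mu$, so that weighting with $g(\xi_j)$ size-biases the $j$-th life time. Let the set of marks $M\subset\mathbb Z$ contain each integer independently with probability $q$. A mark $j$ is \emph{crowded} if there is another mark in $(j,j+k]$. We define a set $J$ and a law $P_M$ in two ways.
\begin{itemize}
\item \emph{Thinning.} $J$ is the set of marks that are not crowded, and $P_M=P$.
\item \emph{Cutting.} $J=M$. We cut $\mathbb Z$ between $j$ and $j+1$ for every crowded mark $j$. Under $P_M$ the pieces are independent, and each has the same law as under $P$.
\end{itemize}
The thinned set is the $k$-dependent hard-core process of \citet{Shearer1985}; for this representation see \citet{Mathieu2012}. Let $f$ be a bounded function of the life times in a finite interval $I$, and let $I'$ be a finite interval containing all sites within distance $k$ of $I$. We put
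\begin{equation}\label{eq:Q}
Qf:=\E\,P_M\Big[f\prod_{j\in J\cap I'}g(\xi_j)\Big],
\end{equation}
where $\E$ averages over $M$. The two versions are denoted by $Q^\thin_q$ and $Q^\cut_q$.

\begin{lemm}\label{lemm:marks}
Equation (\ref{eq:Q}) defines laws $Q^\thin_q\in\PP_{3k}$ and $Q^\cut_q\in\PP_{2k}$. Both have mean $\mu+q\rho^2/\mu+O(q^2)$ as $q\to0$.
\end{lemm}

\begin{pf}
In both constructions $P_M$ is $k$-dependent, and two successive points of $J$ are more than $k$ apart or separated by a cut. Suppose that the first or last point $j$ of $J\cap I'$ has distance more than $k$ from $I$. Then $g(\xi_j)$ is independent of all other factors in (\ref{eq:Q}) and integrates to one. Thus (\ref{eq:Q}) does not depend on $I'$, and in the same way $Q1=1$. Kolmogorov's extension theorem gives a stationary law.

Now let $f$ depend on finitely many sites $\le0$ and $h$ on finitely many sites $>m$. All products below are restricted to a large interval $I'$.

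For thinning let $m=3k$. There is at most one point of $J$ in $(k,2k]$. It has distance more than $k$ from all other sites involved, so its factor integrates to one. Given $M$, the expectation in (\ref{eq:Q}) for $fh$ therefore equals
\[
P\Big[f\prod_{j\in J,\,j\le k}g(\xi_j)\Big]\cdot P\Big[h\prod_{j\in J,\,j>2k}g(\xi_j)\Big].
\]
The first factor is a function of $M\cap(-\infty,2k]$ and the second of $M\cap(2k,\infty)$. Hence $Q(fh)=Qf\,Qh$.

For cutting let $m=2k$. Form a left group of the sites $\le0$ and the marks $\le k$, and a right group of the sites $>2k$ and the marks $>k$. Let $i$ be the last site of the left group and $j$ the first of the right group, so that $0\le i\le k<j\le2k+1$. If $j-i\le k$, then $i\ge1$ and $j\le2k$. In that case both are marks, and there is a cut after $i$. So the groups are always independent under $P_M$.

The law of the right group depends only on $M\cap(k,\infty)$. The law of the left group depends on which marks $t<i$ are crowded. For $t\le0$ this is decided by $M\cap(-\infty,k]$, and a mark $t$ with $1\le t<i$ is crowded because of $i$. The two factors again depend on disjoint parts of $M$, and $Q(fh)=Qf\,Qh$.

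Finally, $[-2k,2k]$ contains two or more marks with probability $O(q^2)$. Thus in both cases
\[
Q\xi_0=\mu+q\sum_{|j|\le k}P[\xi_0(g(\xi_j)-1)]+O(q^2)=\mu+q\rho^2/\mu+O(q^2).
\]
\end{pf}

As $q\to0$, both long-run variances tend to $\rho^2>0$, so these laws belong to the class studied by \citet{Messer2017}. The next lemma, proved in the Appendix, shows that thinning imitates an exponential tilt. Cutting does so with a probability that stays bounded away from zero.

\begin{lemm}\label{lemm:lan}
Let $t>0$, $q=q(t):=t\mu/(\rho\sqrt n)$ and $W:=\sqrt n(\bar\xi-\mu)/\rho$. There are nonnegative random variables $L^\thin,L^\cut$ such that, for all nonnegative functions $f$ of $\xi_1,\dots,\xi_n$,
\[
Q_q^\thin f=P[fL^\thin],\qquad Q_q^\cut f\ge P[fL^\cut],
\]
and, under $P$,
\[
\log L^\thin=tW-\frac{t^2}2+o_\Prob(1),\qquad
\log L^\cut=tW-\frac{t^2}2-\frac{k\mu^2t^2}{\rho^2}+o_\Prob(1).
\]
\end{lemm}

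\begin{pf}[Proof of Theorem \ref{theo:lower}]
Fix $t>d/\rho$. By Lemma \ref{lemm:marks}, both laws with $q=q(t)$ have mean at least $\mu+d/\sqrt n$ for large $n$. Let $\varphi_n$ be valid tests. If both samples come from $P$, then along a subsequence $(W_\lef,W_\ri,\varphi_n)$ converges in distribution to some $(Z_1,Z_2,\varphi)$, where $Z_1,Z_2$ are independent and standard normal and $0\le\varphi\le1$.

For (b), use $Q^\thin_{q(t/2)}\in\PP_m$ in both windows as the null hypothesis. Lemma \ref{lemm:lan} and Fatou's lemma give
\[
\E\big[\varphi\, e^{t(Z_1+Z_2)/2-t^2/4}\big]\le\alpha .
\]
In the same way, the probability of missing the alternative $(P,Q^\thin_{q(t)})$ has lower limit at least
\begin{equation}\label{eq:miss}
\E\big[(1-\varphi)\,e^{tZ_2-t^2/2}\big].
\end{equation}
These are the two error probabilities of the test $\E[\varphi\mid Z_1,Z_2]$ for the mean $(t/2,t/2)$ of a standard bivariate normal law against the mean $(0,t)$. The means have distance $t/\sqrt2$. By the Neyman--Pearson lemma, (\ref{eq:miss}) is at least $\Phi(z_\alpha-t/\sqrt2)$. Let $t\downarrow d/\rho$ and use Proposition \ref{prop:general}.

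For (a), the null hypothesis $(P,P)$ gives $\E\varphi\le\alpha$, so (\ref{eq:miss}) is at least $\Phi(z_\alpha-t)$. The probability of missing $(P,Q^\cut_{q(t)})$ has lower limit at least $\exp(-k\mu^2t^2/\rho^2)$ times (\ref{eq:miss}). Letting $t\downarrow d/\rho$ gives the stated bound. It tends to $\alpha$ as $d\downarrow0$, and Proposition \ref{prop:general} covers $d\to\infty$.
\end{pf}

For special baselines no room between $k$ and $m$ is needed. Let $\xi_i=\sum_{r=0}^kf_r(X_{i-r})$ with bounded $f_r$ and i.i.d.\ $X_i$, and put $\chi=\sum_rf_r-\mu$, so that $\mathrm{Var}\,\chi(X_0)=\rho^2$. Weighting the law of each $X_i$ with $1+t\chi/(\rho\sqrt n)$ preserves $k$-dependence, shifts the mean by $t\rho/\sqrt n$, and gives the same expansion as $L^\thin$. The spike count is then optimal for all $m\ge k$. This covers the jittered rhythm of \citet{Messer2017} and their moving averages with bounded innovations.

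\section{Examples in which the spike count can be improved}\label{sect:examples}
We call a function or an event \emph{local} if it depends on a fixed finite number of successive life times. For a local function $h$, let $\bar h$ be its average over all shifts that fit into a window. For a local event $F$, let $N_F$ be the number of shifts at which it occurs. We use two tests whose size is small uniformly over $\PP_m$.

\begin{lemm}\label{lemm:tests}
Let $P,Q\in\PP_m$ and $s\ge1$, and let $n$ be at least twice the length of the local function $h$ and of the local event $F$. The constants below depend only on $m$, these lengths and a bound for $|h|$.
\begin{enumerate}
\item[(i)] The test $\one\{\sqrt n\,|\bar h_\ri-\bar h_\lef|>s\}$ has size at most $C/s^2$. Its power is at least $1-C/s^2$ if $|Qh-Ph|\ge2s/\sqrt n$.
\item[(ii)] The test $\one\{N_{F,\lef}=0,\ N_{F,\ri}\ge s\}$ has size at most $C/s$. Its power is at least $1-C/s$ if $P(F)=0$ and $Q(F)\ge4s/n$.
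\end{enumerate}
\end{lemm}

\begin{pf}
By $m$-dependence, $\mathrm{Var}\,\bar h\le C/n$ and $\mathrm{Var}\,N_F\le C\lambda$, where $\lambda=\E N_F$. Chebyshev's inequality gives (i). It also gives the power in (ii), where $\lambda\ge2s$ in the right window. The size in (ii) is $\Prob(N_F=0)\,\Prob(N_F\ge s)\le(C/\lambda)(\lambda/s)$ if $\lambda>0$, and zero otherwise.
\end{pf}

\subsection{A bursty process with detection rate $1/n$}
In the bursty process of \citet{Messer2017}, the $i$-th life time is long if $I_i=1$ and $I_{i-1}=0$. Here the $I_i$ are independent coin tosses, which are fair in their simulations. We keep this mechanism and reduce the life times to two values $0<y<x\le1$:
\begin{equation}\label{eq:burst}
\xi_i=y+(x-y)\,I_i(1-I_{i-1}),\qquad\Prob(I_i=1)=\Prob(I_i=0)=1/2 .
\end{equation}
This process is $1$-dependent with $\rho^2=(x-y)^2/16$. Long life times have frequency $1/4$ and are never adjacent.

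\begin{prop}\label{prop:burst}
The detection rate at the baseline (\ref{eq:burst}) in $\PP_1$ is $1/n$.
\end{prop}

\begin{pf}
We add an error term to the recursion behind the bound $1/4$ of \citet{Shearer1985}. For $Q\in\PP_1$ let $a=Q(\xi_0=x)$ and $b=Q(\xi_0=\xi_1=x)$. Let $q_j$ be the probability that none of $\xi_1,\dots,\xi_j$ equals $x$, with $q_0=q_{-1}=1$. Consider the event that none of $\xi_1,\dots,\xi_{j-1}$ equals $x$ while $\xi_{j+1}=x$. Splitting it according to $\xi_j$ gives
\[
a\,q_{j-1}\le q_j-q_{j+1}+b\,q_{j-2},\qquad j\ge1 .
\]
Suppose $a':=a-4b>1/4$. If $q_{j-1}\ge q_{j-2}/4$, as is the case for $j=1$, then $0\le q_{j+1}\le q_j-a'q_{j-1}$, and so $q_j\ge q_{j-1}/4$. By induction, the ratios $r_j=q_j/q_{j-1}$ lie in $[1/4,1]$ and satisfy
\[
r_{j+1}\le1-a'/r_j\le r_j-(a'-1/4)
\]
for all $j$, which is impossible. Hence $a\le1/4+4b$.

Let $F=\{\xi_0\notin\{x,y\}\}\cup\{\xi_0=\xi_1=x\}$. Then $P(F)=0$, and $\mu(Q)\le\mu+5Q(F)$ for all $Q\in\PP_1$. The claim follows from Lemma \ref{lemm:tests}(ii) and Proposition \ref{prop:general}.
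\end{pf}

\subsection{All rates between $1/n$ and $n^{-1/2}$}
Here we prove Theorem \ref{theo:sharp}(a). For $\gamma=1/2$, take independent nonconstant life times and apply Theorem \ref{theo:lower} with $k=0$. For larger $\gamma$, we build the life times from products of two centered variables. If both factors can be read off from life times that are $2k$ apart, the mean of the product factorizes under every law in $\PP_m$. As for a degenerate $U$-statistic, it then changes only to second order. Intermediate rates arise if one factor can be read off only on a rare event.

\paragraph{The baseline.}
For $1/2<\gamma<1$ use levels $j=1,2,\dots$ with $w_j=100^{-4j}$ and $p_j=w_j^{1/(2\gamma-1)}$. For $\gamma=1$ use only the level $j=1$, with the same $w_1$ and $p_1=1/2$. For every level $j$ and site $i$ take independently
\begin{itemize}
\item a pair $(A_i,A_i')$ that is uniform on $\{(-3,-5),(1,1),(2,4)\}$,
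\item a uniform sign $Y_i\in\{-1,1\}$,
\item a variable $B_i\in\{0,1\}$ with mean $p_j$.
\end{itemize}
We suppress the level in this notation. Define four digits per level,
\[
d^{(j)}_{i,1}=A_{i-k}Y_i,\quad d^{(j)}_{i,2}=A_{i-k}A_i',\quad
d^{(j)}_{i,3}=A_{i-k}B_{i-k}A_i,\quad d^{(j)}_{i,4}=Y_{i-k}A_iB_i,
\]
and let $P$ be the law of
\[
\xi_i=\frac12+\sum_jw_j\sum_{r=1}^4100^{-r}d^{(j)}_{i,r}.
\]
Then $P\in\PP_k$. Every digit at site $i$ has mean zero given all variables with smaller index. So $\mu=1/2$, the life times are uncorrelated, and $\rho^2=\mathrm{Var}(\xi_0)>0$.

The digits are integers in $[-15,15]$, so $\xi_i$ determines all of them. The nine possible values of the second digit are distinct and give $A_{i-k}$ and $A_i$. The other digits then give $Y_i$, $B_{i-k}$ and $Y_{i-k}B_i$, and hence $B_i$. In summary, $(A_i,A_i',B_i,Y_i)$ can be read from $\xi_i$, while $(A_i,A_i',B_i)$ and $Y_iB_{i+k}$ can be read from $\xi_{i+k}$.

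On each level, write $d_r(\xi_0)$ for the $r$-th digit. We obtain functions $f_r,g_r,b$ of a single life time such that, $P$-almost surely,
\begin{equation}\label{eq:ident}
d_1(\xi_0)\,b(\xi_{2k})=f_1(\xi_{-k})\,g_1(\xi_k),\qquad
d_r(\xi_0)=f_r(\xi_{-k})\,g_r(\xi_k)\quad(r=2,3,4).
\end{equation}
Here $b(\xi_{2k})=B_k$, and the four pairs $(f_r(\xi_{-k}),g_r(\xi_k))$ are
\[
(A_{-k},\,Y_0B_k),\qquad(A_{-k},\,A_0'),\qquad(A_{-k}B_{-k},\,A_0),\qquad(Y_{-k},\,A_0B_0).
\]
We have $Pb=p_j$, and all $d_r,f_r,g_r$ are centered under $P$. Extend these thirteen functions by zero outside the compact set $\mathcal K$ of possible values of $\xi_0$, and call their collection $\mathcal H_j$. They are bounded by $15$. Let $F$ be the local event that $\xi_0\notin\mathcal K$ or that (\ref{eq:ident}) fails on some level. Then $P(F)=0$.

\paragraph{Changes of order $n^{-\gamma}$ can be detected.}
Let $Q\in\PP_m$ with $m<2k$, and put $\theta_j=\max_{h\in\mathcal H_j}|Qh-Ph|$. Life times at distance $2k$ are independent under $Q$. Taking expectations in (\ref{eq:ident}) gives, on level $j$,
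\[
p_j|Qd_1|\le2\theta_j^2+CQ(F),\qquad|Qd_r|\le\theta_j^2+CQ(F)\quad(r=2,3,4).
\]
Since also $|Qd_r|\le\theta_j$ for all $r$, we find
\begin{equation}\label{eq:modulus}
|\mu(Q)-\mu|\le Q(F)+C\sum_jw_j\min\Big(\theta_j,\ \frac{\theta_j^2+Q(F)}{p_j}\Big).
\end{equation}
For $\gamma<1$ let $j_n$ be the first level with $p_j\le n^{-1/2}$. Then $p_{j_n}$ has order $n^{-1/2}$ and $w_{j_n}$ has order $n^{1/2-\gamma}$. For $\gamma=1$ let $j_n=1$. Put $s_j=s(1+|j-j_n|)$ with $s\ge1$.

We reject if the test of Lemma \ref{lemm:tests}(ii) rejects, or if the test of Lemma \ref{lemm:tests}(i) with threshold $s_j$ rejects for some $j$ and $h\in\mathcal H_j$. The size is at most $C/s+C\sum_js_j^{-2}\le C/s$. The power is at least $1-C/s$, unless $Q(F)<4s/n$ and $\theta_j<2s_j/\sqrt n$ for all $j$. In that remaining case, and for $\gamma<1$, (\ref{eq:modulus}) gives
\[
|\mu(Q)-\mu|\le\frac{4s}n+\frac C{\sqrt n}\sum_{j\ge j_n}w_js_j+\frac Cn\sum_{j<j_n}\frac{w_j}{p_j}s_j^2\le Cs^2n^{-\gamma},
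\]
because $w_j$ decreases and $w_j/p_j$ increases geometrically. For $\gamma=1$ the bound $Cs^2/n$ is immediate from (\ref{eq:modulus}). As $s$ can be arbitrarily large, $\liminf_n\beta_n(dn^{-\gamma})\to1$ for $d\to\infty$.

\paragraph{Smaller changes cannot be detected.}
For $\gamma=1$ this is Proposition \ref{prop:general}. Let $\gamma<1$ and $\varepsilon=t/\sqrt n$ with $0<t\le1$. On level $j_n$ write $Y_i=\mathrm{sgn}(U_i)$ with $U_i$ uniform on $[-1,1]$, and put $\tilde Y_i=\mathrm{sgn}(U_i+\varepsilon A_{i-k})$. Let $Q_n$ be obtained by replacing $Y$ with $\tilde Y$ in the first digit of this level only. Then $\xi_i$ still depends only on variables with index $i-k$ or $i$, so $Q_n\in\PP_k$. Moreover,
\[
\mu(Q_n)-\mu=100^{-1}w_{j_n}\,\varepsilon\,\E A_0^2\ge c\,t\,n^{-\gamma}.
\]
Let $Q_n'$ be obtained by making the replacement in the fourth digit as well. The two samples differ only if $B_i=1$ and $\tilde Y_{i-k}\ne Y_{i-k}$ for some $1\le i\le n$. This has probability at most $np_{j_n}\varepsilon\,\E|A_0|/2\le t$.

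A sample from $Q_n'$ also arises from the original construction when the underlying variables are given the density $\prod_{i=1-k}^n(1+\varepsilon A_{i-k}Y_i)$. This density has second moment $(1+\varepsilon^2\E A_0^2)^{n+k}\le1+Ct^2$. The samples from $P$ and $Q_n$ thus have total variation distance at most $Ct$, and every valid test has power at most $\alpha+Ct$ against $(P,Q_n)$. This proves Theorem \ref{theo:sharp}(a).\hfill$\Box$

\subsection{A gain that persists up to $m=3k-1$}\label{sect:gadget}
We now prove Theorem \ref{theo:sharp}(b). The baseline below satisfies an identity that turns into a quadratic equation for expectations as soon as life times at distance $3k$ are independent. The least favourable direction violates this equation.

\paragraph{The baseline.}
Place ten signs at eight positions as follows.
\begin{center}
\begin{tabular}{l|cccccccc}
position&1&2&3&4&5&6&7&8\\ \hline
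signs&$u$&$x$&$x'$&$a,b$&$a',b'$&$y$&$y'$&$v$
\end{tabular}
\end{center}
Write $X=xx'$, $Y=yy'$, $A=aa'$ and $B=bb'$. Relative to the uniform law on $\{-1,1\}^{10}$, let the signs have the density
\begin{equation}\label{eq:density}
p=1-\tfrac13(AX+BY+ABXY)+\tfrac13\,uXa\,(1-BY)+\tfrac13\,b'Yv\,(1-AX).
\end{equation}
If $AX=BY=1$, then $p=0$. Otherwise the first two terms add up to $4/3$, and each of the last two is at least $-2/3$. So $p$ is a probability density. Its seven nonconstant monomials involve exactly the following positions.
\begin{center}
\begin{tabular}{ccccccc}
$AX$&$BY$&$uXa$&$b'Yv$&$ABXY$&$uXaBY$&$AXb'Yv$\\ \hline
2--5&4--7&1--4&5--8&2--7&1--7&2--8
\end{tabular}
\end{center}
Integrating out a position removes all monomials that involve it. By the table, the remaining monomials all lie on the same side of that position. The signs to its left are therefore independent of those to its right. Also, the signs at any three positions are independent and uniform.

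Take independent copies of this configuration, indexed by $i\in\mathbb Z$, and store position $r$ of copy $i$ at site $i+rk$. Every site $i$ then holds one sign of each of the ten types, say $\varepsilon_{i,1},\dots,\varepsilon_{i,10}$. Let $P$ be the law of
\[
\xi_i=\frac12+\sum_{l=1}^{10}2^{-l-1}\varepsilon_{i,l}.
\]
A copy that has positions on both sides of $k$ successive sites also has a position among them. Hence $P\in\PP_k$. Any three life times are independent, so $\rho^2=\mathrm{Var}(\xi_0)>0$. Each life time determines its ten signs. To values outside the support we assign the signs $+1$.

\paragraph{A quadratic constraint.}
Where $p>0$ we have $(X+A)(Y+B)=0$. Multiplying by $uv$ gives
\begin{equation}\label{eq:quadratic}
\underbrace{uX}_{f_1}\cdot\underbrace{Yv}_{g_1}\;+\;\underbrace{uXB}_{f_2}\cdot\underbrace{v}_{g_2}\;+\;\underbrace{u}_{f_3}\cdot\underbrace{A(Y+B)v}_{g_3}=0 .
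\end{equation}
We regard the six factors, for the copy with index $0$, as functions of $\xi_1,\dots,\xi_{8k}$ and collect them in a vector $h$. Let $F$ be the event that (\ref{eq:quadratic}) fails, so that $P(F)=0$. In each product, the second factor begins $3k$ sites after the first one ends. For $Q\in\PP_m$ with $m<3k$ this yields
\begin{equation}\label{eq:constraint}
\Big|\sum_{r=1}^3Qf_r\,Qg_r\Big|\le4\,Q(F).
\end{equation}

The expectation of a monomial under $p$ is its coefficient in (\ref{eq:density}). In particular $Ph=0$. Put $\langle f\rangle=\sum_i\mathrm{Cov}_P(f,\xi_i)$. The only single sign correlated with $f_1$ is $a$, and the only one correlated with $g_1$ is $b'$, both with covariance $1/3$. No single sign is correlated with $f_2$ or $g_3$. Consequently,
\[
\sum_{r=1}^3\langle f_r\rangle\langle g_r\rangle=\langle f_1\rangle\langle g_1\rangle>0 .
\]
Define the residual vector $R=h-\langle h\rangle(\xi_1-\mu)/\rho^2$, which satisfies $PR=0$ and $\langle R\rangle=0$. With $\Delta=\mu(Q)-\mu$, insert $Qh=\langle h\rangle\Delta/\rho^2+QR$ into (\ref{eq:constraint}). This gives $c\Delta^2\le4Q(F)+C|\Delta|\,|QR|+C|QR|^2$, and hence
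\begin{equation}\label{eq:key}
(\mu(Q)-\mu)^2\le C\big(Q(F)+|QR|^2\big)\qquad\text{for all }Q\in\PP_m .
\end{equation}
So a change of order $n^{-1/2}$ must produce the pattern $F$ or move $\bar R$. We show next that both kinds of evidence are asymptotically independent of the sample mean.

\paragraph{Asymptotic independence.}
Merge all values outside the support of $\xi_0$ into one symbol. Let $D(Q)$ be the $\ell^1$-distance between the laws of $16k+m$ successive symbols under $Q$ and under $P$. Let $\hat D$ be the same distance for the empirical law in a window, so that $\hat D=D(Q)+O_\Prob(n^{-1/2})$ uniformly in $Q\in\PP_m$. Let $\Sigma$ be the long-run covariance matrix of $R$ under $P$, and let $Z\sim N(0,\Sigma)$. The following lemma is proved in the Appendix.

\begin{lemm}\label{lemm:indep}
Let $Q_n\in\PP_m$ with $D(Q_n)\to0$ and $nQ_n(F)$ bounded. Then $\sqrt n(\bar\xi-\mu(Q_n))$ and $\sqrt n(\bar R-Q_nR)$ converge in distribution to $N(0,\rho^2)$ and $N(0,\Sigma)$. These two statistics and $N_F$ are asymptotically mutually independent.
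\end{lemm}

For any sequence $Q_n\in\PP_m$ we may assume that
\[
nQ_n(F)\to\lambda,\qquad\sqrt n\,Q_nR\to\theta,\qquad n^{1/4}D(Q_n)\to\eta,
\]
where $\lambda$, $|\theta|$ and $\eta$ may be infinite, and that $D(Q_n)$ and $\rho^2(Q_n)$ converge. For alternatives with $\mu(Q_n)\ge\mu+d/\sqrt n$, inequality (\ref{eq:key}) gives
\begin{equation}\label{eq:evidence}
\lambda+|\theta|^2\ge cd^2 .
\end{equation}
The count $N_F$ is at least a sum of $\lfloor n/(8k+m)\rfloor$ independent indicators with mean $Q_n(F)$. This and a Gaussian integration show, for finite $\lambda$ and $\theta$, that
\begin{equation}\label{eq:laplace}
\limsup\E e^{-N_F}\le e^{-c\lambda},\qquad
\E e^{-|Z+\theta|^2}=p_0\,e^{-\theta^\top(I+2\Sigma)^{-1}\theta}\le p_0\,e^{-c|\theta|^2},
\end{equation}
where $p_0=\E e^{-|Z|^2}>0$.

\paragraph{A gain for every $d$.}
In each window, independently draw $K\in\{0,1\}$ with
\[
\Prob(K=1\mid\text{data})=\one\{N_F=0\}\exp\big(-n|\bar R|^2-n^{1/4}\hat D\big).
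\]
If one of $\lambda,|\theta|,\eta$ is infinite, then $K\to0$ in probability. Otherwise Lemma \ref{lemm:indep} applies and $n^{1/4}\hat D\to\eta$ in probability. In both cases $K$ is asymptotically independent of $\sqrt n(\bar\xi-\mu(Q_n))$. Under $P$ we have $\E K\to p_0$. Under the alternatives, (\ref{eq:evidence}) and (\ref{eq:laplace}) give $\limsup\E K\le p_0e^{-cd^2}$.

For $0<\tau<\min(\alpha,1/2-\alpha)$ we apply the test $\psi$ at the random level $\alpha+\tau(K_\lef-K_\ri)$. Consider a null sequence. If $K\to0$, the test agrees with $\psi_\alpha$ with probability tending to one. Otherwise $G$ is asymptotically standard normal and independent of $(K_\lef,K_\ri)$. Since $\E K_\lef=\E K_\ri$, the size is at most $\alpha+o(1)$ in both cases.

Under the alternatives, the power tends to one unless $\rho^2(Q_n)\to\rho^2$. In that case it is at least
\[
\E\,\pi_{\alpha+\tau(K_\lef-K_\ri)}(d)-o(1)\ \ge\ \pi_\alpha(d)+\tau\,p_0\big(1-e^{-cd^2}\big)\frac{\partial\pi_\alpha(d)}{\partial\alpha}-O(\tau^2)-o(1),
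\]
where the term $O(\tau^2)$ does not depend on the sequence. The derivative is positive, so a small $\tau$ proves the first claim.

\paragraph{A constant factor for large $d$.}
Now we reject if $\psi_{\alpha/2}$ rejects, or if one of the tests in Lemma \ref{lemm:tests} rejects for the vector $R$ or the event $F$, or if $|\hat D_\ri-\hat D_\lef|>n^{-1/4}$. Fix $s$ so large that the size is at most $\alpha+o(1)$. Under the alternatives, the power tends to one unless $D(Q_n)\to0$ and $\lambda,\theta$ are finite. In that case, by Lemma \ref{lemm:indep}, the probability of acceptance has upper limit at most
\[
\big(1-\pi_{\alpha/2}(d)\big)\ \Prob\big(|\sqrt2Z+\theta|\le s\big)\ \limsup\Prob(N_{F,\ri}<s).
\]
The second factor is at most $Ce^{-c|\theta|^2}$, and the third is at most $e^{s-c\lambda}$ by (\ref{eq:laplace}). By (\ref{eq:evidence}), the product is at most $Ce^{-cd^2}(1-\pi_{\alpha/2}(d))$. For each fixed level $\alpha'$ we have $\log(1-\pi_{\alpha'}(d))\sim-d^2/(4\rho^2)$ as $d\to\infty$. The product is therefore below $1-\pi_\alpha((1+c_0)d)$ for a small $c_0>0$ and all large $d$. This proves Theorem \ref{theo:sharp}(b).\hfill$\Box$

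\section{Discussion}\label{sect:discussion}
The MFT uses the order $m$ only to estimate a variance. Theorem \ref{theo:lower} shows that nothing is lost by this, in terms of worst-case local power, if $m$ is at least three times the order of the baseline. The theorem holds for every finitely dependent baseline with bounded life times and $\rho^2>0$, including bursty ones. Theorem \ref{theo:sharp} shows that a tighter order can carry additional information about the rate, and that serial correlations need not reveal this information. The largest possible gain is from $n^{-1/2}$ to $1/n$. It is attained by the burst mechanism (\ref{eq:burst}).

The results concern one pair of windows at a known time and a change of known direction. We have not studied the cost of scanning over many times and window sizes. The improved tests are built for particular baselines and use exact values of the life times. They mark what is possible within the model, and we make no claim about their behaviour under measurement noise. Finally, for $2k\le m<3k$ the gain at a given baseline is limited by Theorem \ref{theo:lower}(a), but we have not determined the largest constant factor that can occur.

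\begin{appendix}
\section{Proofs}
We use the following central limit theorem \citep{Janson2021}. Consider a centered triangular array whose rows are dependent of a fixed finite order and satisfy Lindeberg's condition relative to the variance of the row sum. Then the standardized row sums converge to $N(0,1)$. In particular, if the summands are uniformly $o(1)$ and the variance of the row sums tends to $v\ge0$, the row sums converge to $N(0,v)$. The case $v=0$ is Chebyshev's inequality, and vectors are covered by the Cram\'er--Wold device.

\begin{pf}[Proof of Proposition \ref{prop:general}]
Uniformly in $Q\in\PP_m$ we have $\hat\rho^2=\rho^2(Q)+O_\Prob(n^{-1/2})$ and $n\,\mathrm{Var}\,\bar\xi=\rho^2(Q)+O(1/n)$. For a null sequence put $v_n=\max(2\rho^2(Q_n),n^{-1/4})$, and assume that $2\rho^2(Q_n)/v_n\to v\in[0,1]$. The squared denominator of $G$ is $v_n(1+o_\Prob(1))$, and the summands of the numerator divided by $\sqrt{v_n}$ are $O(n^{-3/8})$. So $G$ converges to $N(0,v)$. The second event in the definition of $\psi_\alpha$ has probability $o(1)$. Since $z_\alpha>0$, the size is at most $\alpha+o(1)$.

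For alternatives with $d_n=\sqrt n(\mu(Q_n)-\mu)\ge d$, assume that $\rho^2(Q_n)$ converges. If the limit differs from $\rho^2$, the second event has probability tending to one. Otherwise $\sqrt n(\bar\xi_\ri-\bar\xi_\lef)-d_n$ converges to $N(0,2\rho^2)$ and the denominator tends to $\sqrt2\rho$. The power is then at least $\pi_\alpha(d)-o(1)$.

For the last claim, replace each life time of $P$ by the value $1$, independently with probability $d/((1-\mu)n)$. This gives a law in $\PP_m$ with mean $\mu+d/n$. A sample of size $n$ is altered with probability at most $d/(1-\mu)$.
\end{pf}

Call a set of integers \emph{sparse} if any two of its elements differ by more than $k$. For real numbers $t_j$ indexed by an interval of $N$ sites, let $\mathcal Z((t_j))$ be the sum of $\prod_{j\in S}t_j$ over its sparse subsets $S$. We need the first two terms of the cluster expansion of this independence polynomial \citep[see][]{Scott2005}, and give a direct proof.

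\begin{lemm}\label{lemm:Z}
If $\tau=\max_j|t_j|$ is small enough in terms of $k$, then $\mathcal Z>0$ and
\[
\log\mathcal Z((t_j))=\sum_jt_j-\frac12\sum_{|i-j|\le k}t_it_j+O(N\tau^3).
\]
\end{lemm}

\begin{pf}
Let $\mathcal Z_j$ be the sum over sparse sets of sites $\le j$, with $\mathcal Z_j=1$ and $t_j=0$ to the left of the interval. Then $\mathcal Z_j=\mathcal Z_{j-1}+t_j\mathcal Z_{j-k-1}$, so the ratios $r_j=\mathcal Z_j/\mathcal Z_{j-1}$ satisfy
\[
r_j=1+\frac{t_j}{r_{j-1}\cdots r_{j-k}} .
\]
If $\tau\le1/4$ and $(1-2\tau)^k\ge1/2$, induction gives $|r_j-1|\le2\tau$. Substituting once gives $r_j=1+t_j+O(\tau^2)$, and substituting again gives $r_j=1+t_j-t_j\sum_{i=j-k}^{j-1}t_i+O(\tau^3)$. Take logarithms and sum over $j$.
\end{pf}

\begin{pf}[Proof of Lemma \ref{lemm:lan}]
Use $I'=[1-k,n+k]$ and $N=n+2k$, and put $\phi_j=g(\xi_j)-1$. Under $P$,
\[
q\sum_{j\in I'}\phi_j=tW+o_\Prob(1),\qquad
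\frac1N\sum_{|i-j|\le k}\phi_i\phi_j\to\frac{\rho^2}{\mu^2},\qquad
Nq^2\to\frac{t^2\mu^2}{\rho^2},\qquad Nq^3\to0,
\]
where the second limit holds in probability.

For thinning, $\Prob(S\subset J)=\tilde q^{|S|}$ with $\tilde q=q(1-q)^k$ if $S$ is sparse, and this probability is zero otherwise. Expanding $\prod_{j\in J\cap I'}(1+\phi_j)$ and averaging over $M$ gives $L^\thin=\mathcal Z((\tilde q\phi_j))$. Its expansion follows from Lemma \ref{lemm:Z}.

For cutting, restrict the average in (\ref{eq:Q}) to the event that $M\cap I'$ is sparse and the next $k$ sites to the right carry no mark. On this event there is no cut within $I'$. We may therefore take
\[
L^\cut=(1-q)^{N+k}\,\mathcal Z\Big(\Big(\frac{q(1+\phi_j)}{1-q}\Big)\Big).
\]
By Lemma \ref{lemm:Z}, its logarithm equals
\[
\Big(-Nq-\frac{Nq^2}2\Big)+\Big(Nq+Nq^2+tW\Big)-\frac{Nq^2}2\Big(2k+1+\frac{\rho^2}{\mu^2}\Big)+o_\Prob(1),
\]
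which is $tW-t^2/2-k\mu^2t^2/\rho^2+o_\Prob(1)$.
\end{pf}

\begin{pf}[Proof of Lemma \ref{lemm:indep}]
Under a law in $\PP_m$, the long-run covariance matrix of $(\xi_1,R)$ is determined by the law of $16k+m$ successive life times. Since $D(Q_n)\to0$, this law converges in total variation. The matrix therefore converges to its value under $P$, which is block diagonal because $\langle R\rangle=0$. The central limit theorem gives the joint limit of
\[
V_n=\sqrt n\,\big(\bar\xi-\mu(Q_n),\ \bar R-Q_nR\big).
\]

Divide the window into blocks of length $\lfloor n^{1/4}\rfloor$, separated by $m$ sites. The blocks are independent and identically distributed. Only $O(n^{3/4})$ shifts do not lie within one block. They contribute $o_\Prob(1)$ to $V_n$, and with probability tending to one they contribute nothing to $N_F$. We discard them.

Now replace every block in which $F$ occurs by an independent block that is conditioned to contain no occurrence of $F$. Given the numbers of occurrences in the original blocks, the resulting blocks are independent and all have this conditional law. They are thus independent of $N_F$. Since $\E N_F$ is bounded, only $O_\Prob(1)$ blocks have been replaced, and this changes $V_n$ by $O_\Prob(n^{-1/4})$. Hence $V_n$ and $N_F$ are asymptotically independent.
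\end{pf}
\end{appendix}

\end{document}
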